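# Faster Dynamic Programming and a SETH Lower Bound for the Minimum-Cost Maximal Knapsack Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-cost maximal knapsack packing problem asks for a cheapest set of items that fits into a capacity $C$ and leaves no room for any other item. For $n$ items with integer weights at most $\Delta$, the best published running time is $O(nC)$, due to Furini, Ljubić and Sinnl. We give a deterministic algorithm with $\tilde O(n+\Delta^2+C\sqrt\Delta)$ time and the same $O(n+C)$ space. It follows that the problem is solvable in $\tilde O(n\Delta^{3/2})$ time. A second algorithm takes $\tilde O(n+C^\rho)$ time, where $\rho$ is any exponent achievable for $(\min,+)$-convolution; values $\rho<2$ are now known. Finally, assuming the Strong Exponential Time Hypothesis (SETH), we rule out time $O((n+\Delta)^{2-\varepsilon})$ for every $\varepsilon>0$.

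## 1. Introduction

An instance $(I,p,w,C)$ of the *Knapsack Problem* (KP) consists of a set $I$ of $n$ items, nonnegative integer values $p_i$ and weights $w_i$, and an integer capacity $C$. We write $p(S)$ and $w(S)$ for the total value and weight of $S\subseteq I$. A set with $w(S)\le C$ is a *packing*, and the KP asks for a packing of largest value. We study the variant in which the values are costs and the packing must be maximal.

**Definition 1** (Minimum-Cost Maximal Knapsack Packing (MCMKP))**.** *The MCMKP asks for a set attaining*
$$\mathrm{OPT}=\min\{p(S): S\subseteq I,\ w(S)\le C,\ w(S)+w_i>C \text{ for all } i\notin S\}.$$

In scheduling terms, a worker chooses jobs before a common deadline and may stop only when no remaining job fits. The companion problem, the *Maximum-Profit Minimal Knapsack Cover* (MPMKC), asks for an inclusion-wise minimal set of weight at least $C$ that has largest value.

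Items of weight zero belong to every maximal packing, and items heavier than $C$ belong to none. We therefore assume $1\le w_i\le C<W$, where $W=w(I)$, and we put $\Delta=\max_i w_i$. Arithmetic operations have unit cost, space is counted in words, and $\tilde O$ hides factors polylogarithmic in $n+C$.

**Literature Overview** The MCMKP comes from the Lazy Bureaucrat Problem of Arkin et al. [4] and is weakly NP-hard [18]. The case $p=w$, called `min-time-spent`, has an FPTAS [19]. Furini, Ljubić and Sinnl solved the general problem by dynamic programming, first in $O(n^2C)$ time [16] and then in $O(nC)$ time and $O(n+C)$ space [17]. The recent paper [12], which proves strong inapproximability results, still lists $O(nC)$ as the exact bound.

For the KP itself much more is known. Items of equal weight can be processed together in linear time [5, 22]. Proximity to the greedy solution [10, 14, 23] led to the $\tilde O(n+\Delta^2)$ algorithms of Bringmann [6] and Jin [21]; see also [24]. After Alman and Vassilevska Williams [3] obtained truly subquadratic $(\min,+)$-convolution, Zhou [25] obtained a truly subquadratic algorithm for the bounded KP.

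Two bounds for the MCMKP follow directly from this work. Grouping equal weights in the algorithm of [17] gives $\tilde O(n+C\Delta)$. Calling an $\tilde O(n+\Delta^\kappa)$ knapsack algorithm once for each possible weight of the lightest excluded item gives $\tilde O(\min\{n,\Delta\}(n+\Delta^\kappa))$.

**Our Contribution** Our main result solves the MCMKP deterministically in
$$\tilde O\big(n+\Delta^2+C\sqrt\Delta\big)\ \text{time and}\ O(n+C)\ \text{space}$$
(Proposition 5). On the way, we compute the entire knapsack look-up vector within the same bounds. We also reduce the MCMKP to $(\min,+)$-convolution with polylogarithmic overhead. This gives time truly subquadratic in $n+C$, and time $\tilde O(n+C)$ for `min-time-spent` (Proposition 6). Lastly, we show that under SETH the MCMKP has no algorithm truly subquadratic in $n+\Delta$ (Proposition 7).

For $n=\Theta(\Delta)$ and $C=\Theta(\Delta^2)$, the bounds compare as follows, up to logarithmic factors.

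| Method | Time |
|---|---|
| Dynamic program of [17], with or without grouping | $\Delta^3$ |
| Repeated knapsack calls | $\Delta^{1+\kappa}$ |
| Proposition 5 | $\Delta^{5/2}$ |
| Lower bound under SETH | $\Delta^{2-o(1)}$ |

All published knapsack algorithms that we know of have $\kappa>3/2$. A factor $\sqrt\Delta$ remains between our upper and lower bounds. For general costs and $n\le\sqrt\Delta$, we do not improve on $O(nC)$.

Section 2 proves the structural properties that we need. Sections 3 and 4 present the two algorithms. Section 5 contains the lower bound and the consequences for the MPMKC, and Section 6 concludes.

## 2. Solution Properties for the MCMKP

Let $I_{<u}$ be the set of items of weight less than $u$, and define $I_{\ge u}$ and $I_{>u}$ likewise. The *look-up vector* of $J\subseteq I$ is
$$M_J[k]=\min\{p(S):S\subseteq J,\ w(S)=k\},$$
where $\min\emptyset=\infty$. We fix
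$$\ell=\lceil\log_2\Delta\rceil+1,\qquad \Gamma=400\,\ell^2\Delta .$$

**Definition 2** (Threshold)**.** *A* threshold *is an item weight $u$ with $w(I_{<u})\le C$. Its value is*
$$z(u)=\min\{p(S): I_{<u}\subseteq S\subseteq I,\ C-u<w(S)\le C\}.$$

The following is the decomposition of [16, 17], stated by weights.

**Proposition 1** ([16, 17])**.** *$\mathrm{OPT}$ is the minimum of $z(u)$ over all thresholds $u$.*

*Proof.* A set admissible for $z(u)$ leaves less than $u$ units of capacity and excludes only items of weight at least $u$. It is therefore maximal. Conversely, a maximal packing is admissible for the weight of its lightest excluded item. □

We order the items once by nondecreasing ratio $p_i/w_i$, breaking ties arbitrarily. The words *before*, *after* and *prefix* refer to this order.

**Definition 3** (Reduced Set)**.** *A set $S\subseteq J$ is* reduced in $J$ *if there are no nonempty $X\subseteq J\setminus S$ and $Y\subseteq S$ such that $w(X)=w(Y)$ and all of $X$ comes before all of $Y$.*

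**Property 1.** *Every finite entry $M_J[k]$ is attained by a set that is reduced in $J$.*

Indeed, exchanging $Y$ for $X$ preserves the weight, does not raise the cost, and increases the characteristic vector lexicographically.

For a real $L>0$, call a nonempty item set $X$ *$L$-spread* if no weight occurs on more than $|X|/L$ of its items. Such a set has at least $L$ distinct weights.

The next lemma is a variant of [6, Lemma 7], which is derived from [7]. We need separate weight bounds for the two sets, so we give a direct proof. Its first step is a greedy growth argument in the style of Erdős and Heilbronn [15].

**Lemma 1.** *Let $X$ be $L$-spread with weights at most $a\le\Delta$. Let $Y$ be an item set such that no nonempty subset of $X$ has the same weight as a subset of $Y$. Then*
$$\min\{a|X|,\,w(Y)\}\le \frac{a\Gamma}{4L}.$$

*Proof.* We first show that every $X'\subseteq X$ with $|X'|\ge|X|/2$ contains a group of at most $2\ell$ items with at least $L/8$ distinct nonzero subset sums.

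Let $d\ge L/2$ be the number of distinct weights in $X'$. Start with the empty group. Let $\Sigma$ be the set of subset sums of the current group, and let $s=|\Sigma|$. The group has at most $s-1$ items. Hence, while $2s-1\le d$, at least $s$ weights are still unused. Since
$$\sum_{v>0}|\Sigma\cap(\Sigma+v)|=s(s-1)/2,$$
some unused weight $v$ has $|\Sigma\cap(\Sigma+v)|<s/2$. Adding an item of this weight multiplies $s$ by more than $3/2$. The process makes at least one step, and at most $1+\log_{3/2}\Delta\le2\ell$ steps. At the end, $s-1\ge s/2>d/4\ge L/8$, as required.

Now let $y=\min\{a|X|,w(Y)\}$ and $g=\lfloor y/(4\ell a)\rfloor$. Since $2\ell g\le|X|/2$, we can extract $g$ disjoint groups $X_1,\dots,X_g$ of this kind. Their total weight is at most $w(Y)$. Put $s_j=w(X_1\cup\dots\cup X_{j-1})$, and let $Y_j$ be the shortest prefix of $Y$ of weight at least $s_j$. Consider the integers
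$$s_j+w(X^*)-w(Y_j),\qquad 1\le j\le g,\quad \emptyset\ne X^*\subseteq X_j .$$
They lie in $(-\Delta,2\ell a]$, and each $j$ contributes at least $L/8$ distinct values.

Different indices contribute different values. Indeed, if $X^*\subseteq X_j$ and $X^{**}\subseteq X_k$ gave the same value with $j<k$, then the nonempty set
$$(X_j\setminus X^*)\cup X_{j+1}\cup\dots\cup X_{k-1}\cup X^{**}$$
would have the same weight as $Y_k\setminus Y_j$.

Thus $gL/8\le 3\ell\Delta$. As $L\le\Delta$, we obtain $y<4\ell a(g+1)\le100\,\ell^2a\Delta/L$. □

A prefix $G$ of $J$ divides $J$ into two *sides*, $G$ and $J\setminus G$. On each side, we order the items from *near* to *far*, starting at the boundary between the sides. If $R$ lies on one side, an item is *behind* $R$ when it lies on the same side and is farther than every item of $R$.

The next proposition uses the exchange argument of [6, 10].

**Proposition 2.** *Let $S$ be reduced in $J$, let $G$ be a prefix of $J$ with $|w(S)-w(G)|\le\Delta$, and let $Z=S\,\triangle\, G$.*

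*(a) Let $R$ be an $L$-spread subset of one side, with weights at most $a\le\Delta$ and with $L|R|>\Gamma$. Then the items of $Z$ behind $R$ have total weight at most $a\Gamma/L$.*

*(b) Among the items of a given weight on a given side, only the $\Gamma$ nearest can belong to $Z$.*

*Proof.* The parts of $Z$ on the two sides differ in weight by at most $\Delta$. Since $S$ is reduced, they have no common nonzero subset sum.

(a) If at least half of $R$ lies outside $Z$, let $X=R\setminus Z$ and let $Y$ be the part of $Z$ behind $R$. Otherwise, let $X=R\cap Z$ and let $Y$ be the part of $Z$ on the opposite side.

In both cases, one of $X,Y$ comes entirely before the other. The earlier set avoids $S$ and the later one is contained in $S$, so they have no common nonzero subset sum. Moreover, $X$ is $(L/2)$-spread and $a|X|>a\Gamma/(2L)$. Lemma 1 gives $w(Y)\le a\Gamma/(2L)$.

This settles the first case. In the second case, the whole part of $Z$ on the side of $R$ weighs at most $a\Gamma/(2L)+\Delta$. This is at most $a\Gamma/L$, because $L\le a$.

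(b) Let $X\neq\emptyset$ consist of the items of $Z$ of weight $v$ on the given side. They are the nearest items of that weight, since otherwise two single items would violate Definition 3. Apply Lemma 1 with $a=v$ and $L=1$, taking for $Y$ the part of $Z$ on the opposite side. This gives $v|X|-\Delta\le v\Gamma/4$, so $|X|\le\Gamma$. □

## 3. A New $\tilde O(n+\Delta^2+C\sqrt\Delta)$ Dynamic Programming Algorithm for the MCMKP

The algorithm of [17] updates a vector of length $C$ once per item. We compute the full vector only $O(\log\Delta)$ times. The thresholds between two such computations are evaluated in batches, on short tables.

A *table* is an array $T$ indexed by an interval of integers, in which every finite entry $T[k]$ is the cost of some item set of weight $k$. All intervals are tacitly intersected with $[0,2C]$. We change the interval of a table by dropping entries or padding with $\infty$. A table *captures* a set $S$ if $w(S)$ lies in its interval and $T[w(S)]\le p(S)$.

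A *step* processes a list of items of one weight $v$. There are two kinds.

- If the listed items occur in none of the represented sets, the step replaces $T[k]$ by $\min_r\{T[k-rv]+\varphi(r)\}$. Here $\varphi(r)$ is the cost of the $r$ cheapest listed items.
- If they occur in all the represented sets, the step replaces $T[k]$ by $\min_r\{T[k+rv]+\varphi(r)\}$. Here $-\varphi(r)$ is the cost of the $r$ most expensive listed items.

In both cases $\varphi$ is convex. Matrix searching [2] on each residue class modulo $v$ therefore performs the step, with its minimizers, in time and space linear in the length of the table [5, 22]. We store the items of each weight in order, together with prefix sums of their costs. A list of consecutive items of one weight is then located in $O(\log n)$ time.

Suppose that $T$ captures $S$, and that $S'$ arises from $S$ by additions or removals that the step allows. If $w(S')$ lies in the interval, then the new table captures $S'$. Both correctness proofs below rest on this observation.

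### 3.1 Computing a Look-Up Vector

**Proposition 3.** *For every $J\subseteq I$, the entries $M_J[0],\dots,M_J[C]$ can be computed in $\tilde O(n+\Delta^2+C\sqrt\Delta)$ time and $O(n+C)$ space. A set attaining one prescribed finite entry can be found within the same bounds.*

*Proof.* **Segments.** Let $L_0$ be the smallest even positive integer with $L_0^2>4\Gamma$. We build nested partitions of $J$ into runs of consecutive items, called *segments*, at levels $L=L_0,2L_0,4L_0,\dots$

At level $L_0$, a segment is closed as soon as it has $L_0$ distinct weights. At a higher level $L$, consecutive segments of level $L/2$ are merged until their union has at least $L$ distinct weights. By induction, every segment of level $L$ has fewer than $2L$ distinct weights, and all but the last have at least $L$. We stop at the first level with a single segment, so there are $O(\ell)$ levels.

For a segment $\sigma$ of level $L$, let $\sigma^-$ and $\sigma^+$ be its neighbours at that level, with a missing neighbour taken to be empty. Put $K_\sigma=\sigma^-\cup\sigma\cup\sigma^+$, and let $E_\sigma$ be the set of items of $J$ before $K_\sigma$. Define
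$$\omega(\sigma)=\min\{w(\sigma),L\Delta\},\qquad B_\sigma=\frac{4\Gamma}{L^2}\big(\omega(\sigma^-)+\omega(\sigma^+)\big).$$
Then $B_\sigma\le w(K_\sigma)$.

A segment is *relevant* if the items before it weigh less than $C$. At each level, the relevant segments other than the last one have total weight below $C$. Hence there are at most $1+C/L$ relevant segments, and summing over them gives
$$\sum_\sigma B_\sigma=O\Big(\frac{\Gamma(C+L\Delta)}{L^2}\Big),\qquad \sum_\sigma\min\{C,w(K_\sigma)\}=O(C). \tag{1}$$

**Tables.** Working from the top level down, we compute for each relevant $\sigma$ a table $T_\sigma$ of subsets of $J\setminus K_\sigma$. Its interval is $w(E_\sigma)+[-B_\sigma,B_\sigma]$. The top table represents only the empty set.

Let $\pi$ be the parent of $\sigma$, so that $K_\sigma\subseteq K_\pi$. We obtain $T_\sigma$ as follows.

1. Shift $T_\pi$ by the weight and cost of $E_\sigma\setminus E_\pi$, copying only the entries in the new interval.
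2. Apply removal steps to $E_\sigma\setminus E_\pi$, one per weight.
3. Apply addition steps to the items of $K_\pi$ after $K_\sigma$, one per weight.

This takes $O(L)$ steps.

At level $L_0$, we then extend the interval of $T_\sigma$ upwards by $w(K_\sigma)$ and apply addition steps to $K_\sigma$. For $1\le k\le\min\{C,w(J)\}$, the *pivot* of $k$ is the item at which the cumulative weight of $J$ first reaches $k$. We read $M_J[k]$ from the final table of the segment containing this pivot. The remaining entries are $M_J[0]=0$ and $M_J[k]=\infty$ for $k>w(J)$.

**Correctness.** Every finite entry is the cost of a subset of $J$ of the right weight, so it suffices to capture an optimal set. Let $S$ be a reduced set attaining $M_J[k]$. Let $G$ consist of the items before the pivot of $k$, and put $Z=S\,\triangle\,G$. We claim that every segment $\sigma$ containing the pivot satisfies
$$w(Z\setminus K_\sigma)\le B_\sigma. \tag{2}$$

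Let $\tau$ be a neighbour of $\sigma$ that has some item behind it. Then $\tau$ is not the last segment of its level $L$, so it has at least $L$ distinct weights. Let $R$ contain one item for each of its $L/2$ smallest distinct weights, and let $a$ be the largest weight in $R$. At least $L/2$ items of $\tau$ are heavier than $a$, and $a\le\Delta$, so $a\le2\omega(\tau)/L$.

The set $R$ is $(L/2)$-spread and $(L/2)|R|>\Gamma$. By Proposition 2(a), the part of $Z$ behind $\tau$ weighs at most $4\Gamma\omega(\tau)/L^2$. Summing over the two neighbours proves (2).

Assume inductively that $T_\pi$ captures $S\setminus K_\pi$. In each step that builds $T_\sigma$, make the choices of $S$ on the listed items. Each intermediate set is contained in $S\cup G$, so it weighs at most $2C$. It also differs from $E_\sigma$ only within $Z\setminus K_\sigma$, so by (2) its weight lies in the interval. Hence $T_\sigma$ captures $S\setminus K_\sigma$. The final steps add $S\cap K_\sigma$ within the extended interval, and so they capture $S$.

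**Complexity.** By (1), level $L$ takes time
$$\tilde O\Big(n+\sum_\sigma L(1+B_\sigma)\Big)=\tilde O\Big(n+C+\frac{\Gamma C}{L}+\Gamma\Delta\Big)=\tilde O(n+C\sqrt\Delta+\Delta^2).$$
The final tables have total length $O(C)$ and receive $O(L_0)$ steps each, which costs $\tilde O(C\sqrt\Delta)$.

The tables of any one level also have total length $O(C)$, and we keep only two levels at a time. All partitions fit in $O(n)$ space if we mark each item with the highest level at which it starts a segment.

**Recovery.** A prescribed entry is produced by a single chain of $O(\Delta)$ steps and shifts. We trace this chain by Hirschberg's method [20]. Run it once, carrying with each entry the index of the middle table from which that entry derives. This identifies a middle index on an optimal path. Then recurse on both halves, each with known start and end indices.

Each of the $O(\ell)$ recursion levels repeats every step at most once, and the space is reused. Consecutive indices on the path determine how many items each step adds or removes. □

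### 3.2 Evaluating a Batch of Thresholds

For a threshold $u$, let $b_u$ be the largest $b$ such that the union of $I_{<u}$ and the first $b$ items weighs at most $C$. Let $G_u$ be the set of items of $I_{\ge u}$ among the first $b_u$ items. Then $G_u$ is a prefix of $I_{\ge u}$, and
$$C-\Delta<w(I_{<u}\cup G_u)\le C. \tag{3}$$

The *status* of an item at $u$ is *forced* if it lies in $I_{<u}$, *inside* if it lies in $G_u$, and *outside* otherwise. As $u$ increases, $b_u$ does not increase. Thus $G_u$ only shrinks while $I_{<u}$ only grows. A single sweep finds all $b_u$ and all status changes in $\tilde O(n)$ time, and we assume that this has been done.

**Proposition 4.** *Let $u_1<\dots<u_m\le a\le\Delta$ be consecutive thresholds. Suppose that at most $\sqrt\Delta$ items of weight at most $a$ change status over these thresholds. Given $M_{I_{>a}}$, all values $z(u_1),\dots,z(u_m)$ can be computed in $\tilde O(a\Delta)$ time and $O(n+C)$ space.*

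*Proof.* Let $A$ be the set of items of weight at most $a$ that change status. It contains every item with weight in $[u_1,u_m)$, so $m\le1+\sqrt\Delta$. Call an item of weight at most $a$ *static* if it is inside throughout the batch or outside throughout the batch.

For each $u$ in the batch with $z(u)<\infty$, fix an optimal set $I_{<u}\cup S_u$ with $S_u$ reduced in $I_{\ge u}$. By (3), Proposition 2 applies to $Z_u=S_u\,\triangle\,G_u$.

For each weight and side, we keep the $\Gamma$ nearest static items. By Proposition 2(b), no other static item lies in any $Z_u$. At most $2a\Gamma$ items are kept, and they can be listed in $\tilde O(a\Delta)$ time.

**Parts.** Following Bringmann's halving scheme [6], we partition the kept items into parts $F_1,\dots,F_q$ with $q=O(\ell^2)$. If $L_j$ is the number of distinct weights in $F_j$, the parts will satisfy
$$w(Z_u\cap F_j)\le B_j:=12a\Gamma/L_j \tag{4}$$
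for all these $u$ simultaneously.

Treat each side separately. For each power of two $\mu$, let $U$ consist of the remaining items whose weight occurs between $\mu$ and $2\mu-1$ times among the remaining items. Let $L$ be the number of distinct weights in $U$. The farthest $\lceil|U|/2\rceil$ items of $U$ form a part $F$, and $R=U\setminus F$ is left for the next round. Each round creates $O(\ell)$ parts and at least halves the number of remaining items.

If $|U|=1$, then (4) is immediate. If $|U|\ge2$, then $|R|\ge|U|/3\ge L\mu/3$, so $R$ is $(L/6)$-spread. There are two cases.

- If $L|R|/6>\Gamma$, Proposition 2(a) gives $w(Z_u\cap F)\le6a\Gamma/L$.
- Otherwise, $w(F)\le2a|R|\le12a\Gamma/L$.

This proves (4). Call a part *narrow* if $L_j>\sqrt\Delta$, and *wide* otherwise. The two kinds go into separate tables.

**The narrow table.** Start a table $T'$ with the single set consisting of the inside items of all narrow parts, and let $w_0$ be its weight. Process the narrow parts by nonincreasing $L_j$. Use removal steps for inside items and addition steps for outside items.

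While $F_j$ is processed, the interval is centred at $w_0$. Its radius is the sum of the bounds (4) over the parts started so far, which is at most $qB_j$. Hence $F_j$ costs $\tilde O(L_jqB_j)=\tilde O(a\Delta)$ time.

By (4), the final table captures the restriction of every $S_u$ to the narrow parts. Its length is $\tilde O(a\sqrt\Delta)$.

**The wide table.** Let $S_0$ consist of $I_{<u_1}$ and of all static inside items that are not in narrow parts. Initialize
$$T''[k]=p(S_0)+M_{I_{>a}}[k-w(S_0)],$$
reading entries of the look-up vector outside $[0,C]$ as $\infty$. Process the wide parts by nondecreasing $L_j$. Then apply addition steps to the items of $A$, one item at a time, by nonincreasing weight.

Throughout, including at initialization, the interval is centred at $C-w_0$ and has radius
$$a+w(A)+\sum_{F_j\text{ narrow, or wide and unfinished}}B_j .$$

Make the choices of $S_u$ on $I_{>a}$ and in each step. The complete solution $I_{<u}\cup S_u$ has weight within $a$ of $C$. By (4), the other two terms of the radius bound the effect of all choices not yet made. So every intermediate set is captured. The restriction to $[0,2C]$ loses nothing in either table, since all intermediate sets lie in $I_{<u}\cup G_u\cup S_u$.

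While a wide part $F_j$ is processed, the radius is $O(a\sqrt\Delta+qB_j)$. As $L_j\le\sqrt\Delta$, this part costs $\tilde O(a\Delta)$ time. After the wide parts, the radius is $\tilde O(a\sqrt\Delta)$, so the items of $A$ cost $\tilde O(a\Delta)$ in total.

**The values.** Let $A_u=A\cap I_{<u}=I_{<u}\setminus I_{<u_1}$. At the moment when exactly the items of $A\setminus A_u$ have been processed, we have
$$z(u)=p(A_u)+\min\{T'[k']+T''[k''] : C-u<k'+k''+w(A_u)\le C\}. \tag{5}$$
Indeed, each finite candidate is the cost of a disjoint union that is admissible for $z(u)$, and the two tables capture the corresponding pieces of an optimal set.

For fixed $k'$, the admissible indices $k''$ form a window of length $u$. Sliding-window minima therefore evaluate (5) in time linear in the table lengths, which is $\tilde O(a\sqrt\Delta)$. There are at most $1+\sqrt\Delta$ thresholds, so the total is $\tilde O(a\Delta)$. Only the item lists and a constant number of tables are stored. □

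### 3.3 The Complete Algorithm

> **Algorithm 1:** Dynamic programming with batches of thresholds.
>
> **Data:** An instance $(I,p,w,C)$.
> **Result:** An optimal MCMKP solution.
>
> 1. Sort the items, and compute all thresholds and status changes.
> 2. For $a=\Delta,\Delta/2,\Delta/4,\dots$, as long as $a\ge1$:
>    - Compute $M_{I_{>a}}$ by Proposition 3.
>    - Cut the thresholds in $(a/2,a]$ greedily into batches, each with at most $\sqrt\Delta$ status changes of items of weight at most $a$.
>    - Evaluate each batch by Proposition 4.
> 3. Choose a threshold $u$ minimizing $z(u)$, and compute $M_{I_{\ge u}}$.
> 4. Recover a cheapest $S\subseteq I_{\ge u}$ with $C-u<w(I_{<u}\cup S)\le C$, and return $I_{<u}\cup S$.

**Proposition 5.** *Algorithm 1 finds an optimal MCMKP solution deterministically in $\tilde O(n+\Delta^2+C\sqrt\Delta)$ time and $O(n+C)$ space.*

*Proof.* Correctness follows from Propositions 1, 3 and 4. It remains to count the batches for a fixed $a$.

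In every status change, an item leaves $G_u$ or becomes forced. The items that leave all belong to the first set $G_u$. The items that become forced all belong to the last set $I_{<u}$. Each of these two sets weighs at most $C$, and every item concerned weighs more than $a/2$. Hence there are at most $4C/a$ changes.

Every batch except the last, together with the transition to the next batch, accounts for more than $\sqrt\Delta$ changes. There are thus at most $1+4C/(a\sqrt\Delta)$ batches, and they take
$$\tilde O\Big(\Big(1+\frac{C}{a\sqrt\Delta}\Big)a\Delta\Big)=\tilde O(\Delta^2+C\sqrt\Delta)$$
time. There are $O(\ell)$ values of $a$, and the space is reused. □

**Corollary 1.** *The MCMKP can be solved in $\tilde O(n\Delta^{3/2})$ time.*

*Proof.* We have $C<n\Delta$. For $n\ge\sqrt\Delta$, use Proposition 5. For $n<\sqrt\Delta$, use the $O(nC)$ algorithm of [17]. □

## 4. Solving the MCMKP by $(\min,+)$-Convolution

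When $\Delta$ is close to $C$, the term $\Delta^2$ dominates and a different method is faster. The $(\min,+)$-convolution of sequences $x$ and $y$ has the entries $\min_s\{x_s+y_{k-s}\}$.

**Proposition 6.** *Suppose that $(\min,+)$-convolution of length $m$ can be computed deterministically in $\tilde O(m^\rho)$ time, where $\rho\ge1$. Then the MCMKP can be solved deterministically in $\tilde O(n+C^\rho)$ time. If $p=w$, it can be solved in $\tilde O(n+C)$ time.*

The value $\rho=1.99985$ is admissible by [9]; see [11, Lemma H.1]. The smaller value $1.834$ is recorded in [25, Lemma 3.9].

*Proof.* Chan [8, Theorem A.1], derandomizing [13], shows that under our hypothesis the KP optima for all capacities up to $t$ can be computed in $\tilde O(|J|+t^\rho)$ time, for any item set $J$.

Apply this with profits $\Lambda w_i-p_i$, where $\Lambda=p(I)+1$. The optimum for capacity $k$ exceeds $\Lambda(k-1)$ exactly when weight $k$ is attainable, and it then equals $\Lambda k-M_J[k]$. Thus $M_J[0],\dots,M_J[t]$ are obtained in the same time.

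For this proof, number the items by nondecreasing weight. Let $W_i=\sum_{j<i}w_j$, and let $i_c$ be the first index with $W_{i_c+1}>C$. Write $M_{>i}$ for the look-up vector of $\{i+1,\dots,n\}$, with value $\infty$ at negative indices. By [17, Proposition 4],
$$\mathrm{OPT}=\min_{i\le i_c}\Big(\sum_{j<i}p_j+\min\{M_{>i}[k]:C-W_{i+1}<k\le C-W_i\}\Big). \tag{6}$$

The windows in (6) are disjoint and adjacent, which allows a recursion on intervals $[l,r]\subseteq[1,i_c]$. The call $[l,r]$ receives $M_{>r}$ on $(C-W_{r+1},\,C-W_l]$. The length of this range is the total weight $t$ of the items $l,\dots,r$. At the root, $t\le2C$, and the input is computed directly. A leaf has exactly the entries required by (6).

Let $h$ be the midpoint of $[l,r]$. The call $[h+1,r]$ needs only a restriction of the given vector. For the call $[l,h]$, we use
$$M_{>h}[k]=\min_{0\le s\le W_{r+1}-W_{h+1}}\big\{M_{\{h+1,\dots,r\}}[s]+M_{>r}[k-s]\big\}.$$
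If $C-W_{h+1}<k\le C-W_l$, then every index $k-s$ lies in the given range. One look-up vector and one convolution, both of length $O(t)$, therefore suffice. They cost $\tilde O(t^\rho)$. The values $t$ sum to at most $2C$ on each of the $O(\log n)$ levels, which gives the bound.

To recover a set attaining the best entry $M_{>i}[k]$, halve the item set and compute both look-up vectors. Find an optimal split $k=k_1+k_2$ and recurse. On each level, the targets again sum to at most $C$.

If $p=w$, every entry $M_J[k]$ is $k$ or $\infty$. The convolutions are then Boolean and take $\tilde O(t)$ time by FFT. The look-up vectors take $\tilde O(|J|+t)$ time by the deterministic Subset Sum algorithm of [8]. □

## 5. A Lower Bound for the MCMKP and the MPMKC

SETH asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\varepsilon)\nu})$ time. The goal of this section is the following statement.

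**Proposition 7.** *Assume SETH, and fix $\gamma\ge1$ and $\varepsilon>0$. The MCMKP cannot be solved in $O((n\Delta)^{1-\varepsilon})$ time, even on instances with $\Delta=n^{\gamma+o(1)}$ and costs polynomial in $n$. In particular, it cannot be solved in $O((n+\Delta)^{2-\varepsilon})$ time.*

We use the direct-OR theorem of Abboud et al. [1, Corollary 1]. Assuming SETH, for all $\gamma,\eta>0$ there is a $\delta>0$ with the following property. Given $N$ Subset Sum instances, each with target $O(N^\gamma)$ and at most $\delta\log N$ numbers, no algorithm decides in $O(N^{1+\gamma-\eta})$ time whether at least one of them is solvable.

Our construction assigns one instance to each of $N$ thresholds. The costs are chosen so that all these thresholds have the same Lagrangian lower bound.

**Lemma 2.** *Let $N$ Subset Sum instances be given, each with at most $m\ge1$ numbers and target at most $t$. In $O(Nm)$ time one can construct an MCMKP instance and an integer $z^*$ such that $\mathrm{OPT}\le z^*$ if and only if one of the given instances is solvable. The instance has $N(8m+7)$ items, its largest weight satisfies $t<\Delta=O(m(mt+N))$, and its costs are polynomial in $N$, $m$ and $t$.*

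*Proof.* After discarding numbers above $t$ and padding with zeros, instance $j$ has numbers $x_{j1},\dots,x_{jm}\in[0,t]$ and target $t_j$. Put
$$b=mt+N+1,\qquad r=6(m+1),\qquad v_j=b+j<2b .$$

**Weights.** For each $j$, create $r$ *separators* of type $j$, each of weight $v_j$.

*Group* $j$ starts with $m$ items of weights $2b+x_{j1},\dots,2b+x_{jm}$ and $m$ items of weight $2b$. Since $mt<2b$, a subset of these items has weight $\alpha_j=2mb+t_j$ exactly when it has $m$ items and their numbers sum to $t_j$. Such a subset exists if and only if instance $j$ is solvable.

Write the total weight of these $2m$ items as $\alpha_j+\beta_j$. Then $0<\alpha_j,\beta_j<2(m+1)b$. With $\beta_{N+1}=0$, complete group $j$ by one item of weight
$$y_j=rv_j+1-\alpha_j-\beta_{j+1}>2(m+1)b.$$
Let $\tau_j=\alpha_j+y_j$. Group $j$ now has total weight $\tau_j+\beta_j$, and
$$\tau_j+\beta_{j+1}=rv_j+1. \tag{7}$$
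Since $y_j>\beta_j$, any subset of group $j$ of weight $\tau_j$ contains the new item. Thus such a subset exists if and only if instance $j$ is solvable.

Call a set *$j$-ideal* if it consists of all separators of types below $j$, all groups above $j$, and a subset of group $j$ of weight $\tau_j$. Its weight would be
$$c_j=\sum_{h<j}rv_h+\tau_j+\sum_{h>j}(\tau_h+\beta_h).$$
By (7), $c_{j+1}=c_j-1$. We may therefore define the capacity as $C=c_j+v_j-1$, independently of $j$.

**Costs.** Let $\lambda_j=r(2Nrb+N-j)$, so that $\lambda_1>\dots>\lambda_N>0$. Each item of group $j$ costs $\lambda_j$ times its weight. For $j<N$, each separator of type $j$ has the integer cost
$$q_j=(\lambda_j\tau_j+\lambda_{j+1}\beta_{j+1})/r .$$
The cost of a $j$-ideal set would be
$$z^*=\sum_{h<j}rq_h+\lambda_j\tau_j+\sum_{h>j}\lambda_h(\tau_h+\beta_h).$$
By the choice of $q_j$, this number does not depend on $j$. Each separator of type $N$ costs $z^*+1$.

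We have $\lambda_N=2Nr^2b>(\lambda_1-\lambda_N)rv_j$. Together with (7), this gives
$$rq_j\ge\lambda_N(rv_j+1)>\lambda_1rv_j\qquad(j<N). \tag{8}$$

**Equivalence.** If instance $j$ is solvable, a $j$-ideal set exists. It leaves $v_j-1$ units of capacity and excludes no item lighter than $v_j$. It is therefore a maximal packing of cost $z^*$.

Conversely, let $S$ be a maximal packing with $p(S)\le z^*$. It contains no separator of type $N$. Let $j$ be the smallest type of a separator missing from $S$. Maximality gives $w(S)\ge C-v_j+1=c_j$. Write
$$p(S)=\lambda_jw(S)+\sum_{i\in S}(p_i-\lambda_jw_i).$$
The term $p_i-\lambda_jw_i$ is negative on the groups above $j$, zero on group $j$, and positive on the groups below $j$. By (8), it is positive on the separators of types $j,\dots,N-1$. As $S$ contains all separators of types below $j$, we obtain
$$p(S)\ge\lambda_jc_j+\sum_{h<j}r(q_h-\lambda_jv_h)+\sum_{h>j}(\lambda_h-\lambda_j)(\tau_h+\beta_h)=z^*.$$

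Equality must hold. Hence $w(S)=c_j$, and $S$ contains all groups above $j$, no item of a group below $j$, and no separator of type at least $j$. So $S$ is $j$-ideal, and instance $j$ is solvable.

Finally, all weights lie between $b$ and $2rb$, which gives the stated bounds. □

*Proof of Proposition 7.* We may assume $\varepsilon<1/2$. Apply Lemma 2 to the instances of the direct-OR theorem with $\eta=\varepsilon$, taking $m=\lceil\delta\log N\rceil$ and $t=\Theta(N^\gamma)$. Then $n=N^{1+o(1)}$ and $\Delta=N^{\gamma+o(1)}$. An $O((n\Delta)^{1-\varepsilon})$ algorithm would decide the OR in time
$$N^{(1+\gamma)(1-\varepsilon)+o(1)}=O(N^{1+\gamma-\varepsilon}),$$
contradicting SETH. The last claim follows from the case $\gamma=1$. □

A set is a minimal cover for $C$ exactly when its complement is a maximal packing for $W-C$ [17, Proposition 9]. Complementation preserves the items and reverses the direction of the objective, so our results carry over.

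**Corollary 2.** *The MPMKC can be solved in time*
$$\tilde O\Big(n+\min\big\{\Delta^2+(W-C)\sqrt\Delta,\ \ n\Delta^{3/2},\ \ (W-C)^\rho\big\}\Big),$$
*where $\rho$ is as in Proposition 6 and the hidden factors are polylogarithmic in $n+W$. Assuming SETH, the lower bounds of Proposition 7 also hold for the MPMKC.*

## 6. Conclusions and Future Work

We replaced the factor $n$ in the $O(nC)$ bound for the MCMKP by $\tilde O(\sqrt\Delta)$, at an additive cost of $\tilde O(n+\Delta^2)$ and with no increase in space. We also showed that the problem is truly subquadratic in $n+C$, while under SETH it is not truly subquadratic in $n+\Delta$.

The main open question is whether $n\Delta^{1+o(1)}$ time is achievable, which would match Proposition 7. Our results are asymptotic, and we have not implemented the algorithms. A practical version would need a much smaller proximity parameter than $\Gamma$.

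## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022. arXiv:1704.04546.

[2] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

[3] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[4] E. M. Arkin, M. A. Bender, J. S. B. Mitchell, and S. S. Skiena. The lazy bureaucrat scheduling problem. *Information and Computation*, 184(1):129–146, 2003.

[5] K. Axiotis and C. Tzamos. Capacitated dynamic programming: Faster knapsack and graph algorithms. In *ICALP*, 2019.

[6] K. Bringmann. Knapsack with small items in near-quadratic time. In *STOC*, 2024. arXiv:2308.03075.

[7] K. Bringmann and P. Wellnitz. On near-linear-time algorithms for dense Subset Sum. In *SODA*, 2021.

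[8] T. M. Chan. Derandomizing pseudopolynomial algorithms for Subset Sum. arXiv:2601.01390, 2026.

[9] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

[10] L. Chen, J. Lian, Y. Mao, and G. Zhang. Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results. In *SODA*, 2024.

[11] L. Chen, Y. Mao, and G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026.

[12] F. Ciccarelli, F. Furini, U. Pferschy, and E. Rener. Inclusion-wise extremal knapsack problems are (mostly) hard to approximate. arXiv:2610.18017, 2026.

[13] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1), 2019.

[14] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

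[15] P. Erdős and H. Heilbronn. On the addition of residue classes mod $p$. *Acta Arithmetica*, 9:149–159, 1964.

[16] F. Furini, I. Ljubić, and M. Sinnl. ILP and CP formulations for the lazy bureaucrat problem. In *CPAIOR*, LNCS 9075, pages 255–270, 2015.

[17] F. Furini, I. Ljubić, and M. Sinnl. An effective dynamic programming algorithm for the minimum-cost maximal knapsack packing problem. *European Journal of Operational Research*, 262(2):438–448, 2017. Proposition numbers refer to the preprint.

[18] L. Gai and G. Zhang. On lazy bureaucrat scheduling with common deadlines. *Journal of Combinatorial Optimization*, 15(2):191–199, 2008.

[19] L. Gourvès, J. Monnot, and A. T. Pagourtzis. The lazy bureaucrat problem with common arrivals and deadlines: Approximation and mechanism design. In *FCT*, LNCS 8070, pages 171–182, 2013.

[20] D. S. Hirschberg. A linear space algorithm for computing maximal common subsequences. *Communications of the ACM*, 18(6):341–343, 1975.

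[21] C. Jin. 0-1 Knapsack in nearly quadratic time. In *STOC*, 2024. arXiv:2308.04093.

[22] H. Kellerer and U. Pferschy. Improved dynamic programming in connection with an FPTAS for the knapsack problem. *Journal of Combinatorial Optimization*, 8(1):5–11, 2004.

[23] A. Polak, L. Rohwedder, and K. Węgrzycki. Knapsack and Subset Sum with small items. In *ICALP*, 2021.

[24] T. Vaughn. Simpler algorithms for Knapsack, Subset Sum, and min-plus convolution. arXiv:2609.37449, 2026.

[25] H. Zhou. Bounded Knapsack in truly subquadratic time. arXiv:2611.15792, 2026.
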